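\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\Z}{\mathcal Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\Per}{\mathsf P}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\sighat}{\widehat\sigma}
\newcommand{\rhohat}{\widehat\rho}
\newcommand{\DM}{\Delta^{\mathrm M}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
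\newtheorem{remark}[theorem]{Remark}

\title{Sample Size and Standard Errors in Bridge Sampling\\ with Arbitrarily Many States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Micaletto (2026) proved finite-sample bounds for optimal bridge sampling in terms of the overlap of two distributions. The extension to $K$ distributions uses the MBAR estimator and requires of order $K\Rmax$ draws, where $\Rmax$ is the largest effective resistance in the overlap network. Whether $\log K$ can replace $K$ was left open. For MBAR it cannot: we show that the correct factor is $\sqrt K$, up to $\sqrt{\log K}$. For another estimator, a ratio of two permanents, it can, and often even the logarithm disappears. Once the number of draws exceeds a constant times a chaining functional of the network, this estimator satisfies a Bernstein bound with the efficient variance and a Berry--Esseen bound, and neither involves $K$. The functional is at most $\Rmax\lceil\log_2K\rceil$, and at most twice the series resistance of an annealing path. The product of the forward and reverse estimates supplies a standard error whose intervals have coverage error of the Berry--Esseen order. No moment conditions are imposed. For two distributions we also find the best possible exponent in the concentration bound for the optimal bridge.
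\end{abstract}

\noindent\textbf{Keywords:} Berry--Esseen bound; effective resistance; MBAR; normalizing constant; permanent.

\section{Introduction}\label{sec:intro}

Bayes factors and free-energy differences are computed from ratios of normalizing constants. With draws from two distributions, the standard estimator of such a ratio is the optimal bridge \cite{Bennett,MW}. Micaletto \cite{M1} described its accuracy at a finite sample size $N$ through an overlap $H$. The error of the log ratio exceeds $t$ with probability at most $2e^{-NH\kappa(t)}$, where $\kappa(t)\sim t^2/2$. Its standardized law is within $3.1/\sqrt{\neff}$ of the normal, where $\neff\le NH$ is an effective overlap. Intervals based on the usual Monte Carlo standard error (MCSE) have coverage error $O(\sqrt{\log\neff/\neff})$.

When $H$ is very small, one samples intermediate distributions as well and combines all $K$ samples by the multistate Bennett acceptance ratio, MBAR \cite{Kong,SC}. The revised version \cite{M2} of \cite{M1} extends the concentration bound to this case. For states $k$ and $l$, the role of $1/H$ passes to an effective resistance $R_{kl}$. Write $\Rmax=\max R_{kl}$, $\ell=\log(4/\delta)$ and $\mathsf L_K=(K-1)\log5+\ell$. By \cite[Theorem 13]{M2}, if $N\ge200\Rmax\mathsf L_K$, then with probability at least $1-\delta$ the error of MBAR is at most
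\begin{equation}\label{eq:known}
\sigma\sqrt{2\ell}+\frac{2R_{kl}\ell}{3N}+59\,\frac{\sqrt{R_{kl}\Rmax}\;\mathsf L_K}{N},
\end{equation}
where $\sigma^2$ is the asymptotic variance. This bound starts at $N\asymp K\Rmax$, and for fixed $\delta$ its first term dominates only when $N\gtrsim K^2\Rmax$. Table 1 of \cite{M2} asks whether $\log K$ is enough in the condition on $N$.

We show that a power of $K$ is unavoidable for MBAR, because small biases accumulate across the network, and that it can be removed by changing the estimator. Discard the labels of the draws. The density of what remains is a permanent, divided by a product of normalizing constants. Moving one draw from state $l$ to state $k$ multiplies that product by $\Z_k/\Z_l$, and it hardly changes the density if the states overlap well. So the ratio of the two permanents estimates $\Z_k/\Z_l$, and its multiplicative error is a likelihood ratio. We expand that likelihood ratio by repeatedly exchanging the moved draw with the others.

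The sample size that the expansion needs is a functional $\Gamma$ of the resistances (Definition~\ref{def:overlap}). It equals $1/H$ for two states and never exceeds $\Rmax\lceil\log_2K\rceil$. It is also at most a constant times the cover time of the Markov chain defined by the MBAR overlap matrix. Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item \emph{Concentration without the factor $K$.} If $N\ge C(\Gamma+\Rmax\ell)$, the permanent estimator satisfies \eqref{eq:known} with $C\ell$ in place of $\mathsf L_K$ (Theorem~\ref{thm:conc}). Hence $C\Rmax\log(K/\delta)/t^2$ draws give all ratios to accuracy $t$. For fixed $\delta$, no estimator improves on this order in the worst case (Proposition~\ref{prop:fano}).
\item \emph{Normal approximation for any number of states.} If $N\ge C\Gamma$, the standardized error is within $C(\neff^{-1/2}+\sqrt{\Rmax/N})$ of the standard normal in Kolmogorov distance (Theorem~\ref{thm:BE}).
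\item \emph{A standard error.} One minus the product of the estimates of $\Z_k/\Z_l$ and $\Z_l/\Z_k$ estimates $\sigma^2$. The resulting intervals have coverage error of the order in (ii) (Theorem~\ref{thm:mcse}). For two states this is $O(\neff^{-1/2})$, without the logarithm of \cite{M1}.
\item \emph{The sample size of MBAR.} For MBAR and fixed $\delta$, the factor $K$ in \eqref{eq:known} and in its hypothesis can be lowered to $\sqrt{K\log K}$, but not below $\sqrt K$ (Theorem~\ref{thm:mbar}).
\item \emph{The exact exponent for two states.} The bound of \cite{M1} for the optimal bridge holds with $\kappa_*(t)=1-(1+t)e^{-t}$, and with no larger exponent at any $t$ (Theorem~\ref{thm:two}).
\end{enumerate}

\subsection{Related work and what is new}

\paragraph{Multistate estimators.} MBAR is the maximum-likelihood estimator of the biased sampling model, and its asymptotics for fixed $K$ are classical \cite{GVW,Kong,SC}. The closest work to ours is \cite{M1,M2}. From \cite{M2} we take the resistance form of the variance, the linear term of the error, and a local minimax lower bound. Non-asymptotic bounds for a related eigenvector estimator, under log-Sobolev assumptions, are given in \cite{LSW}. Linked importance sampling \cite{Neal} gives unbiased bridge-type estimates along a path of states by altering the sampling scheme. Resistances also govern estimation from pairwise comparisons \cite{HOS}. The failure of MBAR found here is of the incidental-parameter type \cite{NS}.

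\paragraph{Unlabelled samples.} Laws of unlabelled samples, or permutation mixtures, have a long history in compound decision theory \cite{HR}. Han and Niles-Weed \cite{HNW} study them through permanents and an overlap matrix; see also \cite{LH}. They bound the distance between two such laws that differ in one component. Their bound needs finite pairwise $\chi^2$ divergences and is exponential in a channel capacity. The idea that one draw can hide among others with the same law is also the basis of privacy amplification by shuffling \cite{FMT}.

\paragraph{Techniques.} Evaluating the successive terms of a bias expansion on distinct observations is familiar from higher-order influence functions \cite{Robins}. Up to constants, $\Gamma$ is the $\gamma_1$ functional of generic chaining \cite{Tal}. The normal approximation adapts the concentration-inequality form of Stein's method \cite{CS}. The upper bound for MBAR uses, as \cite{M2} does, a localization in the norm of the Hessian \cite{Bach}.

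\paragraph{What is new.} The permanent estimator is a Rao--Blackwellization of importance sampling, and we claim no novelty for that principle. To our knowledge, its error bounds and its standard error are new, as are Theorems~\ref{thm:mbar} and~\ref{thm:two}. The proofs use no result of \cite{M1,M2}.

\section{Setting}\label{sec:setting}

\subsection{States and draws}

Let $q_1,\dots,q_K\ge0$, $K\ge2$, be functions on a space $\Theta$ with a $\sigma$-finite measure $\nu$. Put $\Z_j=\int q_j\dd\nu\in(0,\infty)$ and $p_j=q_j/\Z_j$. There are $N$ draws $\theta_1,\dots,\theta_N$ with non-random labels $y_i\in[K]=\{1,\dots,K\}$, and $n_j\ge1$ of them have label $j$. Write $n=(n_1,\dots,n_K)$. The pooled density, the responsibilities and the overlaps are
\[
m=\frac1N\sum_jn_jp_j,\qquad \pi_j=\frac{n_jp_j}{Nm},\qquad H_{jk}=\EE_m[\pi_j\pi_k].
\]
On $\{m=0\}$, let $\pi=(\pi_1,\dots,\pi_K)^\top$ be any fixed probability vector. The following assumption holds throughout.

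\begin{assumption}[Independent sampling]
The draws are independent, $\theta_i\sim p_{y_i}$, and the graph on $[K]$ with edges $\{j\ne k:H_{jk}>0\}$ is connected.
\end{assumption}

\subsection{Overlap and resistance}

With $e_1,\dots,e_K$ the standard basis of $\RR^K$, let
\[
L=N\,\EE_m[\diag\pi-\pi\pi^\top]=N\sum_{j<k}H_{jk}(e_j-e_k)(e_j-e_k)^\top .
\]
A \emph{contrast} is a vector $v\in\RR^K$ with zero sum. Its norm is $\|v\|_*=(v^\top L^+v)^{1/2}$, where $L^+$ is the pseudo-inverse.

\begin{definition}[Network functionals]\label{def:overlap}
Let $r_{jk}=\|e_j-e_k\|_*^2$ and $r=\max_{j,k}r_{jk}$. Then $R_{jk}=Nr_{jk}$ is the effective resistance for the conductances $H_{jk}$, and $\Rmax=Nr$. Define
\[
\Gamma=\min_{(A_t)}\ \max_{j\in[K]}\ \sum_{t\ge0}\ \min_{a\in A_t}R_{ja},
\]
where $A_0,A_1,\dots$ range over non-empty subsets of $[K]$ with $|A_t|\le2^t$. For a pair $k\ne l$, fixed from now on, define
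\[
\sigma^2=r_{kl}-\frac1{n_k}-\frac1{n_l},\qquad \neff=\frac{\sigma^2}{r_{kl}^2},\qquad \omega=r_{kl}+\sigma\sqrt r,\qquad \eta_N=\frac1{\sqrt{\neff}}+\sqrt r .
\]
\end{definition}

Here $\sigma^2$ is the asymptotic variance of MBAR \cite{M2}, and $\omega=\sigma\eta_N$ when $\sigma>0$. For $K=2$ we have $\Gamma=\Rmax=1/H_{12}$, the quantities $\sigma^2$ and $\neff$ are those of \cite{M1}, and $\eta_N\le2/\sqrt{\neff}$.

\begin{lemma}[Size of $\Gamma$]\label{lem:Gamma}
\leavevmode
\begin{enumerate}[label={\rm(\alph*)}]
\item $\Rmax/4\le\Gamma\le\Rmax\lceil\log_2K\rceil$.
\item $\Gamma\le2\sum_{j<K}1/H_{j,j+1}$.
\item $\Gamma\le C\,t_{\mathrm{cov}}$, where $t_{\mathrm{cov}}$ is the cover time of the Markov chain on $[K]$ with transition probabilities $\EE_{p_j}[\pi_k]$.
\end{enumerate}
\end{lemma}

For a contrast $v$, put
\[
u_v=\pi^\top L^+v,\qquad \bar u_{v,j}=u_v-\EE_{p_j}u_v,\qquad V_j(v)=n_j\Var_{p_j}(u_v).
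\]

\begin{lemma}[Potentials]\label{lem:pot}
For every contrast $v$:
\begin{enumerate}[label={\rm(\alph*)}]
\item $\sum_jv_jp_j=\sum_jn_j\bar u_{v,j}\,p_j$.
\item $\sum_jV_j(v)=\|v\|_*^2-\sum_jv_j^2/n_j$. In particular $\sum_jV_j(e_k-e_l)=\sigma^2$, and $r_{jj'}\ge1/n_j$ whenever $j\ne j'$.
\item $|\bar u_{v,j}|\le\sqrt r\,\|v\|_*$. If $v=e_k-e_l$, then $|\bar u_{v,j}|\le r_{kl}$.
\end{enumerate}
\end{lemma}

For $v=e_k-e_l$, parts (b) and (c) appear in \cite[Lemma 12]{M2}. With this $v$, the linear term of the error will be
\begin{equation}\label{eq:S}
S=S_{kl}=\sum_{i=1}^N\zeta_i,\qquad \zeta_i=\bar u_{v,y_i}(\theta_i).
\end{equation}
Its summands are independent, centred and bounded by $r_{kl}$, and $\Var S=\sigma^2$. It differs from $\sum_iu_v(\theta_i)$ by a constant. It is therefore \emph{symmetric}, meaning invariant under all permutations of the $N$ draws, whatever their labels.

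\subsection{The permanent estimator and its MCSE}

For any list of labels $y'_1,\dots,y'_N$ with counts $n'$, let
\[
\Per(n')=\sum_{\tau\in\mathfrak S_N}\prod_{i=1}^Nq_{y'_i}(\theta_{\tau(i)}).
\]
This is the permanent of a matrix in which the row $(q_j(\theta_1),\dots,q_j(\theta_N))$ occurs $n'_j$ times. The estimator of $\Z_k/\Z_l$, and the squared standard error of its logarithm, are
\begin{equation}\label{eq:est}
\rhohat_{kl}=\frac{\Per(n+e_k-e_l)}{\Per(n)},\qquad \sighat^2=1-\rhohat_{kl}\,\rhohat_{lk}.
\end{equation}
They use the same evaluations $q_j(\theta_i)$ as MBAR and have no tuning parameter. If $q_l>0$ and $y_i=l$, then $\rhohat_{kl}$ is the conditional expectation of $q_k(\theta_i)/q_l(\theta_i)$ given the unlabelled sample. We write
\[
\Lambda_{kl}=\rhohat_{kl}\,\Z_l/\Z_k,\qquad \Delta=\log\Lambda_{kl}=\log\rhohat_{kl}-\log(\Z_k/\Z_l).
\]

\begin{lemma}[The error is a likelihood ratio]\label{lem:LR}
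Almost surely $\Per(n)>0$ and $\sighat^2\in[0,1]$. Let $F$ be a bounded symmetric function of the draws that vanishes where $\Per(n)=0$. Then $\EE[\Lambda_{kl}F]$ is the expectation of $F$ under independent sampling with counts $n+e_k-e_l$.
\end{lemma}

The number $\Per(n')$ equals $\prod_jn'_j!$ times the coefficient of $\prod_jz_j^{n'_j}$ in $\prod_i\sum_jz_jq_j(\theta_i)$. For $K=2$, computing \eqref{eq:est} therefore takes $O(N^2)$ arithmetic operations. For general $K$, the permanents can be approximated to any relative accuracy by the fully polynomial randomized scheme of \cite{JSV}.

\section{Non-asymptotic theory}\label{sec:main}

\subsection{Concentration}

\begin{theorem}[Linearization and concentration]\label{thm:conc}
Let $\delta\in(0,1)$ and $\ell=\log(4/\delta)$. If $N\ge C(\Gamma+\Rmax\ell)$, then with probability at least $1-\delta$,
\[
|\Delta-S|\le C\omega\ell\qquad\text{and}\qquad |\Delta|\le\sigma\sqrt{2\ell}+C\,\frac{\sqrt{R_{kl}\Rmax}\;\ell}{N}.
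\]
\end{theorem}

The mechanism is the following. By Lemma~\ref{lem:LR}, we must find the effect on a symmetric statistic of changing the density of one draw by $p_k-p_l$. Lemma~\ref{lem:pot}(a) writes this change as a sum of centred perturbations of the $p_j$. By symmetry, the $j$th perturbation can be spread over many draws from state $j$. This produces $S$, together with a new, random contrast of smaller norm, to which the same step applies. After about $1/r$ steps the contrast is exponentially small. A chaining argument bounds its effect, and this is the only place where $\Gamma$, rather than $\Rmax$, is needed.

\begin{corollary}[Draws needed for a given accuracy]\label{cor:size}
Let $t\in(0,1]$. Then $\PP(|\Delta|\le t)\ge1-\delta$ as soon as
\[
N\ge 4R_{kl}\ell/t^2+C(\Gamma+\Rmax\ell).
\]
If $N\ge C\Rmax\log(K/\delta)/t^2$, then with probability at least $1-\delta$ all the log ratios are estimated to within $t$.
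\end{corollary}

\begin{remark}[Annealing]
Consider a path of $K$ equally sampled states with $1/H_{j,j+1}\lesssim K$ and $R_{1K}\asymp K^2$, the annealing example of \cite{M2}. By Lemma~\ref{lem:Gamma}(b), $\Gamma\lesssim K^2$. So $O(K^2\ell/t^2)$ draws suffice for the two ends, for every $t\le1$. For fixed $t$ and $\delta$, the bound \eqref{eq:known} requires of order $K^3$ draws.
\end{remark}

\subsection{A Berry--Esseen bound}

\begin{theorem}[Berry--Esseen]\label{thm:BE}
If $N\ge C\Gamma$ and $\sigma>0$, then
\[
\sup_{x\in\RR}\big|\PP(\Delta\le x\sigma)-\Phi(x)\big|\le C\eta_N=C\bigg(\frac1{\sqrt{\neff}}+\sqrt{\frac{\Rmax}{N}}\bigg).
\]
\end{theorem}

The ratio $N/\Gamma$ only has to exceed a constant. If $\sigma^2\ge r_{kl}/2$, as happens when the two states are far apart, the bound is $C\sqrt{\Rmax/N}$.

\subsection{Coverage of intervals built from the MCSE}

\begin{theorem}[Studentized error]\label{thm:mcse}
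If $N\ge C\Gamma$ and $\sigma>0$, then for all $x\in\RR$ and $z>0$,
\begin{align*}
\big|\PP(\Delta\le x\sighat)-\Phi(x)\big|&\le C(1+x^2)\,\eta_N,\\
\big|\PP(|\Delta|\le z\sighat)-\{2\Phi(z)-1\}\big|&\le C(1+z^2)\,\eta_N .
\end{align*}
\end{theorem}

The interval $\log\rhohat_{kl}\pm z\sighat$ is computed from three permanents. It requires no estimate of the overlap matrix or of any resistance.

\subsection{Sharpness}

Lower bounds are stated in the model of \cite{Kong}, where an estimator may use $q_1,\dots,q_K$ and the labelled draws, but not $\nu$. In that model the order of the leading term of Theorem~\ref{thm:conc} is locally optimal. Indeed, let $\delta<1/4$ and $\neff\ge\log\{1/(4\delta)\}$. By \cite[Theorem 14]{M2}, every estimator errs by at least $\frac14\sigma\sqrt{\log\{1/(4\delta)\}}$ with probability at least $\delta$, under $\nu$ or under a measure whose density with respect to $\nu$ lies in $[2/3,4/3]$. A standard Fano argument shows that the logarithm in Corollary~\ref{cor:size} is needed too.

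\begin{proposition}[Lower bound for all ratios]\label{prop:fano}
Let $K\ge17$ and $t,\varepsilon\in(0,1/2]$, and let all states be sampled equally often. There are functions $q_1,\dots,q_K$ and measures $\nu_1,\dots,\nu_{K-1}$, each giving $2K/\varepsilon\le\Rmax\le4K/\varepsilon$, with the following property. If under each measure, with probability at least $1/2$, an estimator has error less than $t$ for every $\log(\Z_j/\Z_K)$, then
\[
N\ge\Rmax\log(K-1)/(128t^2).
\]
\end{proposition}

\section{MBAR and the optimal bridge}\label{sec:mbar}

MBAR estimates $(\log\Z_j)_j$, up to a common constant, by the maximizer of
\[
c\mapsto\sum_i\log\frac{n_{y_i}q_{y_i}(\theta_i)e^{-c_{y_i}}}{\sum_jn_jq_j(\theta_i)e^{-c_j}} .
\]
In the variables $h_j=\log\Z_j-c_j$, it minimizes the convex function
\begin{equation}\label{eq:f}
f(h)=\sum_i\log\sum_j\pi_j(\theta_i)e^{h_j}-\sum_jn_jh_j .
\end{equation}
If $\widehat h$ is the minimizer, the error for $\log(\Z_k/\Z_l)$ is $\DM_{kl}=\widehat h_l-\widehat h_k$.

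\subsection{Many states}

\begin{theorem}[The sample size of MBAR]\label{thm:mbar}
\leavevmode
\begin{enumerate}[label={\rm(\alph*)}]
\item Let $\delta\in(0,1)$, $\ell_K=\log(4K/\delta)$ and $\Xi=\sqrt{(K+\ell_K)\ell_K}$. If $N\ge C\Rmax\Xi$, then with probability at least $1-\delta$ the minimizer of $f$ exists, is unique up to a constant, and
\[
|\DM_{kl}-S_{kl}|\le C\sqrt{R_{kl}\Rmax}\;\Xi/N\qquad\text{for all }k\ne l .
\]
\item Let $J\ge2$ be an integer and $\lambda\ge3\log J$. There is a problem with $K=J^2+J+1$ states and a pair $k,l$ such that $2/\lambda\le R_{kl}/N\le\Rmax/N\le5/\lambda$ and
\[
\PP\Big(\text{MBAR exists and }\DM_{kl}<-\frac{J}{14\lambda}\Big)\ge1-\frac{1200\lambda}{J^2}-\frac2J .
\]
\end{enumerate}
\end{theorem}

In (b), MBAR is off by at least a constant times $\sqrt K\,\Rmax/N$. With $\lambda=\sqrt J$ and $J\to\infty$, we have $N\asymp K^{1/4}\Rmax$ and $\DM_{kl}\to-\infty$ in probability. On the same draws, the permanent estimator is consistent for all pairs at once, by Corollary~\ref{cor:size}. Moreover $\DM_{kl}/\sigma\to-\infty$ whenever $3\log J\le\lambda=o(K)$. In the worst case, then, the usual normal approximation for MBAR needs at least of order $K\Rmax$ draws.

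\subsection{Two states}

For $K=2$, MBAR is the optimal bridge estimator. Put $H=H_{12}$ and
\[
\pi^t=\frac{e^t\pi_2}{\pi_1+e^t\pi_2},\qquad \Psi(t)=\sum_{i:y_i=2}\{1-\pi^t(\theta_i)\}-\sum_{i:y_i=1}\pi^t(\theta_i).
\]
The function $\Psi$ is minus the derivative of $f$ in $t=h_2-h_1$. As in \cite{M1}, we set $\DM=\sup\{t:\Psi(t)>0\}\in[-\infty,\infty]$, which also covers samples for which $f$ has no minimizer.

\begin{theorem}[The optimal exponent]\label{thm:two}
Let $K=2$ and $\kappa_*(t)=1-(1+t)e^{-t}$. For every $t>0$,
\[
\PP(\DM\ge t)\le e^{-NH\kappa_*(t)},\qquad \PP(\DM\le-t)\le e^{-NH\kappa_*(t)} .
\]
Conversely, fix $t>0$. If constants $A$ and $\kappa$ satisfy $\PP(|\DM|\ge t)\le Ae^{-NH\kappa}$ for all two-state problems, then $\kappa\le\kappa_*(t)$.
\end{theorem}

At $t=1$ the exponent is $0.264$, against $0.135$ in \cite{M1}. As $t\to\infty$ it tends to one, whereas the exponent of \cite{M1} tends to zero.

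\section{Discussion}

The two-state guarantees on concentration, normality and coverage have counterparts for any number of states, with constants that do not depend on that number. MBAR does not have these counterparts. Its bias is of second order for fixed $K$, but it can accumulate to order $\sqrt K\,\Rmax/N$. For two states the distinction is minor: by Theorems~\ref{thm:conc} and~\ref{thm:mbar}(a), the permanent estimator and the optimal bridge differ by $O_\PP(1/(NH))$ on the log scale.

The results have limits. We have not computed the absolute constants. The exchange argument uses independence, so the Markov chain results of \cite{M1,M2} are not extended. The general algorithm for permanents is polynomial but slow, and we have run no numerical experiments. A factor $\sqrt{\log K}$ separates the two parts of Theorem~\ref{thm:mbar}. Finally, Proposition~\ref{prop:fano} concerns all ratios together, and we do not know whether $\Gamma$ can be replaced by $\Rmax$ for a single ratio.

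\appendix

\section{Proofs for Section~\ref{sec:setting}}

\begin{proof}[Proof of Lemma~\ref{lem:Gamma}]
(a) The set $A_0$ is a single state $a$. Since $\sqrt{R_{jk}}$ is a metric, $\max_jR_{ja}\ge\Rmax/4$. For the upper bound, take $A_t=[K]$ for $t\ge\lceil\log_2K\rceil$.

(b) Assume that the sum is finite, and place state $j$ at $z_j=\sum_{i<j}1/H_{i,i+1}$. Deleting edges can only increase resistances, so $R_{jk}\le|z_j-z_k|$. Cut $[0,z_K]$ into $2^t$ equal intervals, and let $A_t$ contain one state from each occupied interval. Then $\min_{a\in A_t}R_{ja}\le2^{-t}z_K$ for every $j$.

(c) The chain is the random walk with conductances $H_{jk}$, loops included, and $\sum_{j,k}H_{jk}=1$. The main theorem of \cite{DLP} gives $t_{\mathrm{cov}}\asymp\gamma_2^2$, where
\[
\gamma_2=\min_{(T_s)}\max_j\sum_{s\ge0}2^{s/2}\min_{a\in T_s}\sqrt{R_{ja}},\qquad |T_0|=1,\quad |T_s|\le2^{2^s}.
\]
Take $A_0=T_0$ and $A_t=T_s$ for $2^s\le t<2^{s+1}$. Then $\Gamma\le2\max_j\sum_s2^s\min_{a\in T_s}R_{ja}\le2\gamma_2^2$.
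\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
Let $\psi=L^+v$, so that $L\psi=v$. Since $n_jp_j=Nm\pi_j$,
\[
n_j\EE_{p_j}u_v=N\EE_m[\pi_j\pi^\top\psi]=n_j\psi_j-v_j,\qquad \sum_jn_jp_ju_v=Nm\,u_v=\sum_jn_j\psi_jp_j .
\]
These two identities give (a). Integrating (a) against $u_v$ gives $\sum_jV_j(v)=\sum_jv_j(\psi_j-v_j/n_j)$, which is (b). The lower bound on $r_{jj'}$ follows because the left side is non-negative.

For (c), $u_v$ is a convex combination of the $\psi_j$, so $|\bar u_{v,j}|\le\osc\psi:=\max\psi-\min\psi$. By Cauchy--Schwarz, $|\psi_j-\psi_{j'}|\le\sqrt r\,\|v\|_*$. If $v=e_k-e_l$, then $\psi$ is harmonic off $\{k,l\}$, and the maximum principle gives $\osc\psi=\psi_k-\psi_l=r_{kl}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:LR}]
Averaging over permutations, the expectation of a symmetric $F$ under counts $n'$ is
\[
\frac1{N!\prod_j\Z_j^{n'_j}}\int F\,\Per(n')\dd\nu^{\otimes N}.
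\]
With $n'=n$, this shows that $\{\Per(n)=0\}$ is a null event. Comparing $n'=n$ with $n'=n+e_k-e_l$ gives the identity. Alexandrov's inequality \cite{vL} states that $\operatorname{per}(a,b,Q)^2\ge\operatorname{per}(a,a,Q)\operatorname{per}(b,b,Q)$ for rows $a,b$ and a non-negative $(N-2)\times N$ matrix $Q$. It yields $\Per(n)^2\ge\Per(n+e_k-e_l)\Per(n-e_k+e_l)$, that is, $\sighat^2\ge0$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

Two standard inequalities are used. Bernstein's inequality gives, for $x>0$,
\begin{equation}\label{eq:bern}
\PP\big(|S|>\sigma\sqrt{2x}+\tfrac23r_{kl}x\big)\le2e^{-x}.
\end{equation}
Next, let $X$ be a sum of independent centred vectors in a Euclidean space, each of norm at most $\mathsf b$. Suppose that $\EE|X|^2\le\mathsf a^2$, and that every one-dimensional projection of $X$ has variance at most $\mathsf a_0^2$. Talagrand's inequality for non-identically distributed summands \cite{KR} gives
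\begin{equation}\label{eq:tal}
\PP\big(|X|>C(\mathsf a+\mathsf a_0\sqrt x+\mathsf bx)\big)\le e^{-x},\qquad x>0.
\end{equation}
One may always take $\mathsf a_0=\mathsf a$. In particular $(\EE|X|^8)^{1/8}\le C(\mathsf a+\mathsf b)$.

For a function $Y$ of the draws, let $Y^{(i)}$ be its conditional expectation given all draws except $\theta_i$. Put
\[
\mathcal E(Y)=\sum_i\EE(Y-Y^{(i)})^2,\qquad \tn Y=\|Y\|_4+\mathcal E(Y)^{1/2}.
\]
Then $\tn\cdot$ is a norm. If $Y_1$ and $Y_2$ depend on disjoint sets of draws, then $\mathcal E(Y_1Y_2)=\mathcal E(Y_1)\EE Y_2^2+\mathcal E(Y_2)\EE Y_1^2$, so $\tn{Y_1Y_2}\le\tn{Y_1}\,\tn{Y_2}$.

Call $Y$ \emph{homogeneous of order $t$} if it is a sum of terms that each depend on $t$ draws and have mean zero in each of those draws separately. Terms attached to different sets of draws are orthogonal, so such a $Y$ has $\mathcal E(Y)=t\,\EE Y^2$.

Note that $N\ge C\Gamma$ makes $r$ as small as we wish, by Lemma~\ref{lem:Gamma}(a). Also $n_j\ge1/r$ for every $j$, by Lemma~\ref{lem:pot}(b).

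\subsection{Exchanging draws}

Let $I\subseteq[N]$. A \emph{test function on $I$} is a measurable function $F(\theta_I,\xi)$ with $|F|\le1$ that is symmetric in its $|I|+1$ arguments. For $j\in[K]$ and $v\in\RR^K$, write
\[
F_j=\int F(\theta_I,\xi)p_j(\xi)\dd\nu(\xi),\qquad \langle v,F\rangle=\sum_jv_jF_j .
\]
If some of the draws in $I$ are held fixed, $F$ is a test function on the others.

Let $B\subseteq I$ be a batch containing $b_j$ draws from state $j$. For a contrast $v$, define $w_B(v)\in\RR^K$ by
\[
w_B(v)_j=\frac{n_j}{b_j}\sum_{i\in B:\,y_i=j}\bar u_{v,j}(\theta_i)\quad\text{if }b_j\ge1,\qquad w_B(v)_j=0\quad\text{if }b_j=0 .
\]
This vector is linear in $v$. Its coordinates are independent and centred, and the $j$th has variance $(n_j/b_j)V_j(v)$ when $b_j\ge1$.

\begin{lemma}[Exchange]\label{lem:swap}
For every contrast $v$, every test function $F$ on $I$ and every $B\subseteq I$,
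\[
\big|\EE\langle v,F\rangle-\EE\langle w_B(v),F\rangle\big|\le\sum_{j:\,b_j=0}\sqrt{n_jV_j(v)} .
\]
In particular, the two expectations are equal if $B$ contains a draw from every state.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pot}(a),
\[
\EE\langle v,F\rangle=\sum_jn_j\,\EE\int F(\theta_I,\xi)\,\bar u_{v,j}(\xi)\,p_j(\xi)\dd\nu(\xi).
\]
Suppose that $i\in B$ has label $j$. In the $j$th term, $\xi$ and $\theta_i$ are independent with the same law, and $F$ is symmetric in them. Exchanging them shows that this term equals $n_j\EE[\bar u_{v,j}(\theta_i)F_j]$. Averaging over such $i$ gives $\EE[w_B(v)_jF_j]$. If $b_j=0$, the $j$th term is at most $n_j\EE_{p_j}|\bar u_{v,j}|\le\sqrt{n_jV_j(v)}$ in absolute value.
\end{proof}

\begin{lemma}[Chaining]\label{lem:chain}
Suppose that $N\ge512\,\Gamma$ and that $I$ contains at least $n_j/8$ draws from each state $j$. Then $|\EE\langle v,F\rangle|\le28\|v\|_*$ for every contrast $v$ and every test function $F$ on $I$.
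\end{lemma}

\begin{proof}
Let $(A_t)$ attain $\Gamma$. Let $\tau_t(j)$ be a state of $A_t$ nearest to $j$ in resistance, and put
\[
d_t(j)=r_{j,\tau_t(j)},\qquad \alpha_t(j)=32\,d_t(j)+2^{-t}/32 .
\]
Then $\sum_t\alpha_t(j)\le1/8$. So $I$ contains disjoint batches $B_0,B_1,\dots$ such that $B_t$ has $b_t(j)=\lfloor n_j\alpha_t(j)\rfloor$ draws from state $j$. Define contrasts by $v^0=v$ and
\[
v^{t+1}=\sum_jw^t_j\,(e_j-e_{\tau_t(j)}),\qquad w^t=w_{B_t}(v^t).
\]
Let $\EE_t$ denote expectation given the draws in $B_0,\dots,B_{t-1}$, which determine $v^t$. If $b_t(j)\ge1$, then $b_t(j)\ge n_j\alpha_t(j)/2$. Hence $\EE_t(w^t_j)^2\le2V_j(v^t)/\alpha_t(j)$ for every $j$. By Lemma~\ref{lem:pot}(b),
\[
\EE_t\|v^{t+1}\|_*^2=\sum_jd_t(j)\,\EE_t(w_j^t)^2\le\frac{\|v^t\|_*^2}{16},\qquad \sum_j\EE_t(w^t_j)^2\le64\cdot2^t\|v^t\|_*^2 .
\]
The first inequality gives $\EE\|v^t\|_*\le4^{-t}\|v\|_*$.

The vector $w^t-v^{t+1}=\sum_jw^t_je_{\tau_t(j)}$ is supported on $A_t$. By Cauchy--Schwarz and the second inequality,
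\[
\EE_t|\langle w^t-v^{t+1},F\rangle|\le\sum_{a\in A_t}\EE_t\Big|\sum_{j:\,\tau_t(j)=a}w_j^t\Big|\le8\cdot2^t\|v^t\|_* .
\]
If $b_t(j)=0$, then $n_j<32\cdot2^t$ and $d_t(j)<1/n_j$. The latter forces $j\in A_t$, by Lemma~\ref{lem:pot}(b), so there are at most $2^t$ such states. Lemma~\ref{lem:swap}, applied conditionally, gives
\[
|\EE_t\langle v^t-w^t,F\rangle|\le\sqrt{32\cdot2^t}\;2^{t/2}\|v^t\|_*\le6\cdot2^t\|v^t\|_* .
\]
Altogether $|\EE\langle v^t-v^{t+1},F\rangle|\le14\cdot2^{-t}\|v\|_*$. Since $\EE\langle v^t,F\rangle\to0$, summing over $t\ge0$ proves the lemma.
\end{proof}

\begin{lemma}[Expansion]\label{lem:expand}
There is an absolute constant $c_1>0$ with the following property. Suppose that $N\ge C\Gamma$, and put $T=\lfloor c_1/r\rfloor$. Let $I$ contain at least $n_j/3$ draws from each state $j$, let $o\in[K]$ and $v=e_k-e_l$, and put $s_I=\sum_jw_I(v)_j$. Then there is a function $D$ of $\theta_I$ such that:
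\begin{enumerate}[label={\rm(\alph*)}]
\item $|\EE\langle v,F\rangle-\EE[(s_I+D)F_o]|\le28\,\sigma e^{-T}$ for every test function $F$ on $I$;
\item $\tn D\le C\omega$;
\item $\EE(|D|-C\omega x)_+\le C\omega e^{-x/2}$ for $1\le x\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constants $C_0,C_1,C_2$ below do not depend on $c_1$. We choose $c_1$ so that $16c_1\le e^{-2}$, $C_1c_1\le1/4$ and $2C_2c_1\le1/4$. We then take $r$ small enough that $T\ge2$.

\emph{Construction.} Call a batch \emph{complete} if it contains a draw from every state. For a complete $B$ and a contrast $v'$, put
\[
s_B(v')=\sum_jw_B(v')_j,\qquad M_Bv'=w_B(v')-s_B(v')e_o .
\]
Thus $M_B$ is a random linear map on contrasts. For disjoint complete batches $B_1,\dots,B_t\subseteq I$, let
\[
\mu_t=\EE\langle M_{B_t}\cdots M_{B_1}v,F\rangle,\qquad \mu_0=\EE\langle v,F\rangle .
\]
The number $\mu_t$ does not depend on the choice of batches. Indeed, $M_B$ is the average of $M_{B'}$ over the subsets $B'\subseteq B$ with exactly one draw from each state. Any two lists of $t$ disjoint such subsets differ by a label-preserving permutation of $I$. Such a permutation changes neither the law of $\theta_I$ nor any $F_j$.

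Lemma~\ref{lem:swap}, applied conditionally on the draws in $B_1,\dots,B_{t-1}$, gives
\begin{equation}\label{eq:step}
\mu_{t-1}-\mu_t=\EE\big[s_{B_t}(M_{B_{t-1}}\cdots M_{B_1}v)\,F_o\big].
\end{equation}
We are free to use different batches for each $t$ in \eqref{eq:step}. For $t=1$ take $B_1=I$. Split $I$ into $I'$ and $I''$, each with at least $n_j/8$ draws from each state. For each $2\le t\le T$, take $t$ disjoint batches in $I'$, each with $\lfloor n_j/(8t)\rfloor$ draws from state $j$. This number is at least $n_j/(16t)$, because $n_j\ge1/r\ge8T$. With these batches, define
\[
D_t=s_{B_t}(M_{B_{t-1}}\cdots M_{B_1}v),\qquad D=\sum_{t=2}^TD_t .
\]
Summing \eqref{eq:step} gives $\mu_0=\EE[(s_I+D)F_o]+\mu_T$.

\emph{One step.} Fix $2\le t\le T$, put $\vartheta=16tr\le1$, and let $B$ be one of the batches used for $D_t$. For a fixed contrast $v'$,
\[
M_Bv'=\sum_{i\in B}\frac{n_{y_i}}{b_{y_i}}\,\bar u_{v',y_i}(\theta_i)\,(e_{y_i}-e_o).
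\]
This is a sum of independent centred vectors. By Lemma~\ref{lem:pot}, in the norm $\|\cdot\|_*$ it satisfies the hypotheses of \eqref{eq:tal} with
\[
\mathsf a=\sqrt\vartheta\,\|v'\|_*,\qquad \mathsf b=\vartheta\|v'\|_* .
\]
The scalar $\sqrt r\,s_B(v')$ satisfies them with the same values. For $v'=v$ we may take instead $\mathsf a=\sqrt\vartheta\,\sigma$ and $\mathsf b=\vartheta r_{kl}/\sqrt r$.

(a) Condition on $\theta_{I'}$ and apply Lemma~\ref{lem:chain} to $I''$. With the values of $\mathsf a$ above,
\[
|\mu_T|\le28\,\EE\|M_{B_T}\cdots M_{B_1}v\|_*\le28\,\sigma(16Tr)^{T/2}\le28\,\sigma e^{-T}.
\]

(b) Let $\varphi(z)=\sqrt z+z$, and let $E_1,E_2,\dots$ be independent standard exponential variables. By \eqref{eq:tal}, both $\|M_Bv'\|_*$ and $\sqrt r\,|s_B(v')|$ are stochastically dominated by $C_0\|v'\|_*\varphi(\vartheta(1+E_1))$. For $v'=v$, the factor $\|v'\|_*$ can be replaced by $\sigma+r_{kl}/\sqrt r=\omega/\sqrt r$. Conditioning on one batch at a time shows that $|D_t|$ is stochastically dominated by
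\begin{equation}\label{eq:dom}
\frac\omega r\prod_{a=1}^tC_0\,\varphi\big(16tr(1+E_a)\big).
\end{equation}
Hence $\|D_t\|_4\le(\omega/r)(C_1tr)^{t/2}\le C_1\omega\,t\,2^{2-t}$. Expanding each factor of $D_t$ as a sum over its batch shows that $D_t$ is homogeneous of order $t$. Therefore $\tn{D_t}\le(1+\sqrt t)\|D_t\|_4$, and summing over $t$ proves (b).

(c) By the arithmetic--geometric mean inequality and the concavity of $\varphi$, the product in \eqref{eq:dom} is at most $\{C_0\varphi(16r(t+\sum_{a\le t}E_a))\}^t$. Since $\EE e^{E_1/2}=2$, we have $\PP(\sum_{a\le t}E_a>2(t+x))\le(2/e)^te^{-x}$. Also $48r(t+x)\le96c_1\le1$. So, outside an event of probability at most $(2/e)^te^{-x}$,
\[
|D_t|\le\frac\omega r\{C_2r(t+x)\}^{t/2}\le C_2\,\omega\,(t+x)\,2^{2-t}.
\]
Summing over $t\ge2$ gives $\PP(|D|>C\omega x)\le3e^{-x}$. Part (b) and Cauchy--Schwarz now give (c).
\end{proof}

Apply Lemma~\ref{lem:expand} with $o=l$ and $I=[N]\setminus\{i_0\}$, where $y_{i_0}=l$. A symmetric function $F$ of the $N$ draws with $|F|\le1$ is a test function on $I$. After changing it on a null event, we may assume that it vanishes where $\Per(n)=0$. Lemma~\ref{lem:LR} then gives $\EE\langle v,F\rangle=\EE[(\Lambda_{kl}-1)F]$. Moreover $F_l=\EE[F\mid\theta_I]$. Finally, $\EE[\zeta_iF]$ depends on $i$ only through $y_i$, so $\EE[s_IF]=\EE[SF]$. We conclude that
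\begin{equation}\label{eq:weak}
\big|\EE[(\Lambda_{kl}-1-S-D)F]\big|\le28\,\sigma e^{-T}\qquad\text{for all symmetric $F$ with $|F|\le1$.}
\end{equation}

\subsection{Concentration}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
The statistic $G=\Lambda_{kl}-1-S$ is symmetric. Let $1\le x\le T$, and let $a=C\omega x$ be the threshold in Lemma~\ref{lem:expand}(c). Use \eqref{eq:weak} with $F=\sign(G)\mathbf 1\{|G|>2a\}$:
\[
2a\,\PP(|G|>2a)\le\EE[GF]\le a\,\PP(|G|>2a)+\EE(|D|-a)_++28\,\sigma e^{-T}.
\]
Since $\sigma\le\omega/\sqrt r$ and $T\ge c_1/(2r)$, we have $\sigma e^{-T}\le C\omega e^{-T/2}$. Hence $\PP(|G|>2a)\le Ce^{-x/2}$. Take $x$ to be a large constant multiple of $\ell$, which the hypothesis $N\ge C\Rmax\ell$ permits. Together with \eqref{eq:bern}, this shows that with probability at least $1-\delta$,
\[
|G|\le C\omega\ell,\qquad |S|\le\sigma\sqrt{2\ell}+\tfrac23r_{kl}\ell .
\]
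Now $\sigma^2\le r_{kl}\le\omega\le2\sqrt{r_{kl}r}\le2r$, and $r\ell$ is small. So on this event $|S+G|\le1/2$ and $(S+G)^2\le C\omega\ell$. Both claims follow from $\Delta=\log(1+S+G)$ and the inequality $|\log(1+z)-z|\le z^2$ for $|z|\le1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
Theorem~\ref{thm:conc} gives $|\Delta|\le\sqrt{r_{kl}\ell}\,(\sqrt2+C\sqrt{r\ell})$. This is at most $2\sqrt{r_{kl}\ell}\le t$ if the constant in the hypothesis is large enough. For the second claim, replace $\delta$ by $\delta/K^2$, take a union bound over pairs, and use Lemma~\ref{lem:Gamma}(a).
\end{proof}

\subsection{Normal approximation}

We may assume that $\eta_N$ is smaller than a suitable absolute constant, since otherwise Theorems~\ref{thm:BE} and~\ref{thm:mcse} are trivial. Put $W_i=\zeta_i/\sigma$ and $W=\sum_iW_i=S/\sigma$. Since $|W_i|\le r_{kl}/\sigma\le\eta_N$, the classical Berry--Esseen theorem gives
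\begin{equation}\label{eq:BEW}
\sup_a|\PP(W\le a)-\Phi(a)|\le C\eta_N .
\end{equation}

Call an integrable symmetric statistic $G$ \emph{$\eta$-small} if there is a function $Y$ of the draws, not necessarily symmetric, such that
\[
\tn Y\le\eta,\qquad |\EE[(G-Y)F]|\le\eta^2\quad\text{for all symmetric $F$ with $|F|\le1$.}
\]
Taking $F=\sign G$ shows that $\EE|G|\le\eta+\eta^2$. Also, $bG$ is $b\eta$-small for every $b\ge1$.

\begin{lemma}[Anti-concentration]\label{lem:anti}
If $G$ is $\eta$-small and $\eta\ge\eta_N$, then $\PP(|W-a|\le|G|)\le C\eta$ for every $a\in\RR$.
\end{lemma}

\begin{proof}
We may assume that $\eta\le1$. Let $g(w)=\arctan\{(w-a)/\eta\}$, so that $g'(w)=\eta/\{(w-a)^2+\eta^2\}$. We first show that
\begin{equation}\label{eq:stein}
\EE[Y^2g'(W)]\le C\eta^2 .
\end{equation}
For $|z|\le\eta$ we have $g'(w-z)\ge g'(w)/3$. Hence $W_i\{g(W)-g(W-W_i)\}\ge W_i^2g'(W)/3$. By independence, $\EE[W_i(Y^{(i)})^2g(W-W_i)]=0$. Multiplying by $Y^2$ and summing over $i$ therefore gives
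\[
\frac13\,\EE\Big[Y^2g'(W)\sum_iW_i^2\Big]\le\|g\|_\infty\Big\{\EE[Y^2|W|]+\sum_i\EE\big[|W_i|\,|Y^2-(Y^{(i)})^2|\big]\Big\}.
\]
The first expectation in braces is at most $\|Y\|_4^2\le\eta^2$. For the sum, use $|Y^2-(Y^{(i)})^2|\le2|Y^{(i)}||Y-Y^{(i)}|+(Y-Y^{(i)})^2$. By Cauchy--Schwarz and the independence of $W_i$ and $Y^{(i)}$, the sum is at most $2\|Y\|_2\mathcal E(Y)^{1/2}+\eta\,\mathcal E(Y)\le3\eta^2$. Finally, $g'\le1/\eta$ and $\|1-\sum_iW_i^2\|_2\le\eta$, so $\EE[Y^2g'(W)|1-\sum_iW_i^2|]\le\eta^2$. This proves \eqref{eq:stein}.

Let $\Omega=\{\eta<|W-a|\le|G|\}$. The function $F=\eta\sign(G)\mathbf 1_\Omega/|W-a|$ is symmetric and bounded by one, and $GF\ge\eta\mathbf 1_\Omega$. On $\Omega$ we have $(W-a)^{-2}\le2g'(W)/\eta$. Hence, by Cauchy--Schwarz and \eqref{eq:stein},
\[
\PP(\Omega)\le\EE\frac{|Y|\mathbf 1_\Omega}{|W-a|}+\eta\le\sqrt{C\eta\,\PP(\Omega)}+\eta .
\]
So $\PP(\Omega)\le C\eta$. By \eqref{eq:BEW}, $\PP(|W-a|\le\eta)\le C\eta$ as well.
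\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BE}]
Let $G_+=(\Lambda_{kl}-1-S)/\sigma$. We have $e^{-T}\le Cr\le C\eta_N^2$. So \eqref{eq:weak} and Lemma~\ref{lem:expand}(b) show that $G_+$ is $C\eta_N$-small, with $Y=D/\sigma$. The events $\{W+G_+\le a\}$ and $\{W\le a\}$ can differ only if $|W-a|\le|G_+|$. By Lemma~\ref{lem:anti} and \eqref{eq:BEW},
\[
\sup_a|\PP(W+G_+\le a)-\Phi(a)|\le C\eta_N .
\]
Now $\{\Delta\le x\sigma\}=\{W+G_+\le a\}$ with $a=(e^{\sigma x}-1)/\sigma$, which has the sign of $x$. If $|\sigma x|\le1$, then $|a-x|\le\sigma x^2$ and $|a|\ge|x|/2$. Otherwise both $|a|$ and $|x|$ exceed $1/(2\sigma)$. In either case $|\Phi(a)-\Phi(x)|\le C\sigma$, and $\sigma\le\sqrt r\le\eta_N$.
\end{proof}

\begin{lemma}[Second difference]\label{lem:second}
The statistic $G_0=(\Lambda_{kl}+\Lambda_{lk}-2-S^2+\sigma^2)/\sigma^2$ is $C\eta_N$-small.
\end{lemma}

\begin{proof}
Choose draws $i_1$ and $i_2$ with labels $k$ and $l$. Split the other draws into $I_1$ and $I_2$, each with at least $n_j/3$ draws from each state. Apply Lemma~\ref{lem:expand} to $I_1$ with $o=k$, and to $I_2$ with $o=l$. Write $U_1=s_1+D'$ and $U_2=s_2+D''$ for the two variables $s_I+D$. Each $s_a$ is a sum of independent centred terms bounded by $3r_{kl}\le3\sigma$, and it has variance at most $3\sigma^2$. By \eqref{eq:tal}, $\tn{s_a}\le C\sigma$. Since $\omega\le\sigma$, it follows that
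\[
\tn{U_a}\le C\sigma,\qquad \tn{U_1U_2-s_1s_2}\le C\sigma\omega .
\]

Let $F$ be symmetric, with $|F|\le1$ and $F=0$ where $\Per(n)=0$. By Lemma~\ref{lem:LR},
\[
\EE[(\Lambda_{kl}+\Lambda_{lk}-2)F]=\EE\iint F(\theta_{I_1},\theta_{I_2},\xi_1,\xi_2)\,(p_k-p_l)(\xi_1)\,(p_k-p_l)(\xi_2)\dd\nu(\xi_1)\dd\nu(\xi_2).
\]
Integrating $F\cdot(p_k-p_l)(\xi_2)$ over $\theta_{I_2}$ and $\xi_2$ gives a symmetric function of $(\theta_{I_1},\xi_1)$. By Lemma~\ref{lem:expand}(a) for $I_2$, it is bounded by $\EE|U_2|+28\sigma e^{-T}\le C\sigma$. So Lemma~\ref{lem:expand}(a) for $I_1$ lets us replace $(p_k-p_l)(\xi_1)$ by $U_1p_k(\xi_1)$, with error at most $C\sigma^2e^{-T}$. Next, with $(\theta_{I_1},\xi_1)$ fixed, we replace $(p_k-p_l)(\xi_2)$ by $U_2p_l(\xi_2)$, with error at most $28\sigma e^{-T}\EE|U_1|$. Identifying $\xi_1,\xi_2$ with $\theta_{i_1},\theta_{i_2}$, we get
\begin{equation}\label{eq:second}
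\big|\EE[(\Lambda_{kl}+\Lambda_{lk}-2-U_1U_2)F]\big|\le C\sigma^2e^{-T}.
\end{equation}

For $i\ne i'$, the number $\EE[\zeta_i\zeta_{i'}F]$ depends only on the labels $(y_i,y_{i'})$. In $s_1s_2$, the pairs with labels $(j,j')$ have total weight $n_jn_{j'}$. The same is true of the ordered pairs in
\[
Q=\sum_{i\ne i'}\zeta_i\zeta_{i'}+Q',\qquad\text{where}\quad Q'=\sum_j\frac1{n_j-1}\sum_{i\ne i':\,y_i=y_{i'}=j}\zeta_i\zeta_{i'} .
\]
Hence $\EE[s_1s_2F]=\EE[QF]$. Moreover $Q-S^2+\sigma^2=Q'-\sum_i(\zeta_i^2-\EE\zeta_i^2)$.

The last sum has independent terms bounded by $r_{kl}^2\le r_{kl}\sigma$, and variance at most $r_{kl}^2\sigma^2$. Its norm $\tn\cdot$ is therefore at most $Cr_{kl}\sigma\le C\sigma\omega$. The variable $Q'$ is homogeneous of order two, and
\[
|Q'|\le2r\Big(\Big|\sum_i\zeta_ie_{y_i}\Big|^2+\sum_i\zeta_i^2\Big),
\]
where $|\cdot|$ is the usual norm on $\RR^K$. By \eqref{eq:tal} and the preceding bound, $\tn{Q'}\le Cr\sigma^2\le C\sigma\omega$.

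Thus $Y=(U_1U_2-s_1s_2+Q-S^2+\sigma^2)/\sigma^2$ has $\tn Y\le C\eta_N$. By \eqref{eq:second}, $|\EE[(G_0-Y)F]|\le Ce^{-T}\le C\eta_N^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mcse}]
Exchanging $k$ and $l$ changes $S$ to $-S$, so $G_-=(\Lambda_{lk}-1+S)/\sigma$ is also $C\eta_N$-small. We have
\[
\sighat^2=1-\Lambda_{kl}\Lambda_{lk}=-(\Lambda_{kl}+\Lambda_{lk}-2)-(\Lambda_{kl}-1)(\Lambda_{lk}-1).
\]
On substituting the definitions of $G_0$ and $G_\pm$, the terms in $S^2$ cancel, and
\[
\sighat^2/\sigma^2=1-G_0+W(G_+-G_-)-G_+G_- .
\]
Put $G=|G_0|+|G_+|+|G_-|$ and $b=1+x^2$. We may assume that $b\eta_N\le1/8$. By Markov's inequality, the event $\{G\le1/(8b),\ \sigma|W|\le1/8\}$ has probability at least $1-Cb\eta_N$. On this event,
\[
|\sighat/\sigma-1|\le(1+|W|)G,\qquad |\Delta/\sigma-W|\le|G_+|+\sigma(W+G_+)^2\le2G+2\sigma W^2 .
\]
Write $d=|W-x|$. Then $|W|\le|x|+d$ and $W^2\le(|W|+|x|)d+x^2$, so
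\[
\Big|\frac{\Delta-x\sighat}{\sigma}-(W-x)\Big|\le(2\sigma|W|+2\sigma|x|+|x|G)\,d+3b(G+\sigma)\le\frac d2+3b(G+\sigma).
\]
Hence $\Delta-x\sighat$ is non-zero and has the sign of $W-x$, unless $d\le6b(G+\sigma)$. In the latter case, $d$ is at most $24b$ times one of $|G_0|$, $|G_+|$, $|G_-|$ and $\sigma$. By Lemma~\ref{lem:anti} and \eqref{eq:BEW}, this has probability at most $Cb\eta_N$. So both $\PP(\Delta\le x\sighat)$ and $\PP(\Delta<x\sighat)$ are within $Cb\eta_N$ of $\Phi(x)$. Taking $x=\pm z$ gives the second claim.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:fano}]
Let $\Theta=\{0,1,\dots,K\}$, $q_j=\mathbf 1_{\{0,j\}}$ and $\bar n=N/K$. Let $\nu_0$ give mass $\varepsilon$ to the point $0$ and mass $1-\varepsilon$ to every other point. For $1\le a<K$, obtain $\nu_a$ from $\nu_0$ by changing the mass at $a$ to $e^{2t}-\varepsilon$. Under $\nu_a$ we have $\Z_a=e^{2t}$, and all other constants equal one.

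Put $w_j=\bar np_j(0)$. Then $L=\diag w-ww^\top/\sum_jw_j$, so $L(e_j/w_j-e_{j'}/w_{j'})=e_j-e_{j'}$ and $r_{jj'}=1/w_j+1/w_{j'}$. Under each $\nu_a$ this gives $2/(\bar n\varepsilon)\le r\le4/(\bar n\varepsilon)$.

Only the draws from state $a$ have different laws under $\nu_a$ and $\nu_0$. Bounding the Kullback--Leibler divergence of each draw by the $\chi^2$ divergence, the divergence of the sample under $\nu_a$ from the sample under $\nu_0$ is at most
\[
\bar n\,\frac{\varepsilon^2(1-e^{-2t})^2}{\varepsilon(1-\varepsilon)}\le8\bar n\varepsilon t^2 .
\]
An estimator whose errors are all less than $t$ identifies $a$. Fano's inequality therefore gives $1/2\le(8\bar n\varepsilon t^2+\log2)/\log(K-1)$. Since $\log2\le\frac14\log(K-1)$, we obtain $N/\Rmax\ge\bar n\varepsilon/4\ge\log(K-1)/(128t^2)$.
\end{proof}

\section{Proofs for Section~\ref{sec:mbar}}

\begin{proof}[Proof of Theorem~\ref{thm:mbar}(a)]
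We restrict $f$ to vectors with zero sum and write $\|h\|_L^2=h^\top Lh$. Then $|h_k-h_l|\le\sqrt{r_{kl}}\,\|h\|_L$. Let $g=\nabla f(0)=\sum_i\pi(\theta_i)-n$ and $h^0=-L^+g$. Then $\EE g=0$ and $h^0_l-h^0_k=S_{kl}$. Note that $r\ell_K\le r\Xi$ is small. We claim that with probability at least $1-\delta$,
\begin{equation}\label{eq:three}
\osc h^0\le C\sqrt{r\ell_K},\qquad \|h^0\|_L\le C\sqrt{K+\ell_K},\qquad \pm\{\nabla^2f(0)-L\}\preceq C\sqrt{r\ell_K}\,L .
\end{equation}

The first bound follows from \eqref{eq:bern} and a union bound. For the second, $\|h^0\|_L=\|g\|_*$. Each centred summand of $g$ is a difference of probability vectors, so it has norm at most $\sqrt r$. By Lemma~\ref{lem:pot}(b), $\Var(v^\top L^+g)\le\|v\|_*^2$ for every contrast $v$. So \eqref{eq:tal} applies with $\mathsf a_0=1$, $\mathsf a=\sqrt K$ and $\mathsf b=\sqrt r$.

For the third, $\nabla^2f(0)$ has mean $L$. It is the sum of the independent positive semidefinite matrices
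\[
\sum_{j<j'}\pi_j(\theta_i)\pi_{j'}(\theta_i)(e_j-e_{j'})(e_j-e_{j'})^\top\preceq rL .
\]
By the matrix Chernoff inequality \cite{Tropp}, $\pm\{\nabla^2f(0)-L\}\preceq xL$ except with probability $2Ke^{-x^2/(3r)}$, for $0<x\le1$. This proves the claim.

The Hessian $\nabla^2f(h)$ is a sum of covariance matrices of the probability vectors proportional to $(\pi_j(\theta_i)e^{h_j})_j$. The tilt changes each probability, and hence each variance, by a factor between $e^{-\osc h}$ and $e^{\osc h}$. Thus
\[
e^{-\osc h}\,\nabla^2f(0)\preceq\nabla^2f(h)\preceq e^{\osc h}\,\nabla^2f(0).
\]
Since $Lh^0=-g$, we have $\nabla f(h^0)=\int_0^1\{\nabla^2f(sh^0)-L\}h^0\dd s$. On the event \eqref{eq:three}, it follows that
\[
\|\nabla f(h^0)\|_*\le\varrho:=C\sqrt r\,\Xi .
\]
On the ball $\|h-h^0\|_L\le5\varrho$ we have $\osc h\le C\sqrt{r\ell_K}+5\sqrt r\varrho\le1/4$, and so $\nabla^2f(h)\succeq L/2$. On its boundary, $f(h)-f(h^0)\ge-5\varrho^2+25\varrho^2/4>0$. By convexity, $f$ has a unique minimizer and it lies in the ball. Hence $|\DM_{kl}-S_{kl}|\le5\sqrt{r_{kl}}\,\varrho$ for all $k\ne l$.
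\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mbar}(b)]
\emph{The network.} The states are hubs $0,1,\dots,J$ and middle states $(b,i)$ with $1\le b,i\le J$. There are directed edges $b-1\to(b,i)\to b$. The space $\Theta$ has one point for each edge and one private point for each state, and $\nu$ is counting measure.

Each state is sampled $\bar n$ times, where $\bar n$ will be large. A state gives probability $\lambda/\bar n$ to each of its outgoing edges, probability $\bar n^{-1/2}$ to each of its incoming edges, and the rest to its private point. We take $q_j=p_j$, $k=J$ and $l=0$.

Each edge has conductance $\lambda'=\lambda\sqrt{\bar n}/(\lambda+\sqrt{\bar n})$ in $L$, and $\lambda'\uparrow\lambda$ as $\bar n\to\infty$. The series and parallel laws give $r_{kl}=2/\lambda'$. Every state is within resistance $1/\lambda'$ of a hub, so the triangle inequality for resistances gives $r\le4/\lambda'$. The stated bounds on the resistances follow for large $\bar n$.

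\emph{A Poisson limit.} For an edge $e=(j\to j')$, let $d_e=h_j-h_{j'}$. Let $a_e$ and $\bar a_e$ count the draws at the point $e$ from $j$ and from $j'$, respectively. Up to an additive constant, \eqref{eq:f} is
\[
f(h)=\sum_e\big\{(a_e+\bar a_e)\log\big(1+\lambda\bar n^{-1/2}\exp(d_e)\big)-a_ed_e\big\}.
\]
Let $\bar n\to\infty$ with $J$ and $\lambda$ fixed. The $a_e$ converge in law to independent Poisson$(\lambda)$ variables, and $\bar a_e/\sqrt{\bar n}\to1$ in probability. By Skorokhod's representation, we may assume that the convergence is almost sure. Then $f$ converges pointwise to
\begin{equation}\label{eq:finf}
f_\infty(h)=\sum_e\{\lambda\exp(d_e)-a_ed_e\}.
\end{equation}
With probability at least $1-2J^2e^{-\lambda}\ge1-2/J$, all the limiting counts are positive. In that case $f_\infty$ is strictly convex and coercive modulo constants. By convexity, the minimizers of $f$ then exist for large $\bar n$ and converge to the minimizer $h$ of $f_\infty$.

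\emph{One block.} Fix $b$ and put $d=h_{b-1}-h_b$. Let $a_i,a'_i$ be the counts on the two edges through $(b,i)$, and let $x_i,x'_i$ be the corresponding values of $\lambda\exp(d_e)$. Then $x_ix'_i=\lambda^2e^d$.

Stationarity in $h_{(b,i)}$ gives $x_i-a_i=x'_i-a'_i$. Stationarity under a common shift of hub $b$ and all later states gives $\sum_i(x'_i-a'_i)=0$. Therefore
\[
|x_i-x_i'|=|a_i-a_i'|,\qquad \sum_i(x_i+x_i')=\sum_i(a_i+a_i').
\]
For every $\alpha\ge0$, the arithmetic--geometric mean inequality gives
\[
2\lambda e^{d/2}\le e^{-\alpha}\max(x_i,x'_i)+e^{\alpha}\min(x_i,x_i')=(x_i+x'_i)\cosh\alpha-|x_i-x'_i|\sinh\alpha .
\]
Averaging over $i$ and using $d\le2e^{d/2}-2$, we obtain
\[
d\le\frac1J\sum_iX_{b,i},\qquad X_{b,i}=\frac{(a_i+a'_i)\cosh\alpha-|a_i-a'_i|\sinh\alpha}{\lambda}-2 .
\]

\emph{Summing the blocks.} Let $\mu=\EE|a_i-a'_i|$. The second and fourth moments of $a_i-a'_i$ are $2\lambda$ and $2\lambda+12\lambda^2$. Since $\lambda\ge2$, H\"older's inequality gives
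\[
2\lambda\ge\mu^2\ge\frac{(2\lambda)^3}{2\lambda+12\lambda^2}\ge\frac{4\lambda}7 .
\]
Choose $\tanh\alpha=\mu/(2\lambda)\le1/2$, so that $e^{2\alpha}\le3$. The $X_{b,i}$ are independent, and
\[
\EE X_{b,i}=2\sqrt{1-\frac{\mu^2}{4\lambda^2}}-2\le-\frac1{7\lambda},\qquad \Var X_{b,i}\le\frac{2e^{2\alpha}}\lambda\le\frac6\lambda .
\]
The limiting error $h_0-h_J$ is at most $J^{-1}\sum_{b,i}X_{b,i}$. This sum has mean at most $-J/(7\lambda)$ and variance at most $6/\lambda$. By Chebyshev's inequality, it is less than $-J/(14\lambda)$ except with probability $1176\lambda/J^2$. The lower limit, as $\bar n\to\infty$, of the probability in the theorem is therefore at least $1-1176\lambda/J^2-2/J$. Any sufficiently large $\bar n$ gives the required problem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
As observed in \cite{M1}, $\Psi$ is continuous and non-increasing, so $\{\DM\ge t\}\subseteq\{\Psi(t)\ge0\}$ and $\{\DM\le-t\}=\{\Psi(-t)\le0\}$. Use Markov's inequality for $e^{t\Psi(t)}$, bound each factor $z$ of its expectation by $e^{z-1}$, and recall that $n_jp_j=Nm\pi_j$. This gives
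\[
\PP(\Psi(t)\ge0)\le\exp\{N\EE_m\chi(t)\},\qquad \chi(t)=\pi_2e^{t(1-\pi^t)}+\pi_1e^{-t\pi^t}-1=(\pi_1+e^t\pi_2)e^{-t\pi^t}-1 .
\]
We have $\chi(0)=0$ and $\partial_t\pi^t=\pi^t(1-\pi^t)$. Hence, for $t\ge0$,
\[
\chi'(t)=-\pi_1\pi_2\,t\,\frac{e^t}{\pi_1+e^t\pi_2}\,e^{-t\pi^t}\le-\pi_1\pi_2\,te^{-t}.
\]
Integrating gives $\chi(t)\le-\pi_1\pi_2\,\kappa_*(t)$, which proves the bound on the upper tail. Exchanging the two states turns $\Psi(t)$ into $-\Psi(-t)$, which gives the lower tail.

For the converse, use the construction of the previous proof with a single edge $2\to1$. As $\bar n\to\infty$, we have $NH\to\lambda$. By \eqref{eq:finf}, $\DM\to\log(a/\lambda)$ on the event $\{a\ge1\}$, where $a$ is Poisson$(\lambda)$. The assumed bound therefore implies $\PP(1\le a<\lambda e^{-t})\le Ae^{-\lambda\kappa}$ for every $\lambda$. By Stirling's formula, the left side is $\exp\{-\lambda\kappa_*(t)+o(\lambda)\}$ as $\lambda\to\infty$. Hence $\kappa\le\kappa_*(t)$.
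\end{proof}

\end{document}
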